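# Sharp rates of exponential convergence for the Metropolis-adjusted Langevin algorithm

Claude

*Autonomous unpublished manuscript*

We study the speed at which the Metropolis-adjusted Langevin algorithm with step size $h$ converges to a density $\pi$ on $\mathbb R^k$, assuming only that the Hessian of $\log\pi$ is bounded by $L$. When $hL\sqrt k$ is below an absolute constant, we show that the spectral gap equals $\{1+O(hL\sqrt k)\}\min\{a_*,h\lambda/2\}$. Here $a_*$ is the infimum of the acceptance probability and $\lambda/2$ is the spectral gap of the Langevin diffusion. The error is uniform over targets and dimensions, and no convexity or tail condition is needed.

We then turn to larger steps. Neither the range of $h$ nor the order of the error can be improved. For arbitrary $h$ we prove a lower bound which does not involve the dimension explicitly, is linear in $\lambda$, and is linear in $a_*$ up to a logarithm.

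*Keywords:* acceptance probabilities; geometric ergodicity; Langevin diffusions; Markov chain Monte Carlo; Poincaré inequalities; spectral gaps

## 1. Rates of convergence for Langevin algorithms

### 1.1. TWO OBSTACLES TO RAPID CONVERGENCE

The Metropolis-adjusted Langevin algorithm (MALA) is a standard way of sampling from a density known up to a constant. It proposes one Euler step of a diffusion that preserves the density, and removes the discretization bias by rejecting some proposals.

Roberts and Tweedie (1996a) gave a sufficient condition for MALA to converge geometrically. They also found two ways in which it can fail to do so: the diffusion may itself be slow, or there may be states from which nearly every proposal is rejected. We show that these two effects determine the rate of convergence to first order, and that they do not compound. The algorithm runs at the slower of the two speeds they allow.

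### 1.2. THE DIFFUSION AND THE ALGORITHM

Throughout, $\pi=e^{-U}$ is a probability density on $\mathbb R^k$, with $U\in C^2$ and

$$\|D^2U(x)\|_{\rm op}\le L,\qquad x\in\mathbb R^k. \tag{1}$$

We also write $\pi$ for the measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$.

The Langevin diffusion solves $dX_t=dW_t-\frac12\nabla U(X_t)\,dt$. Its transition operators $S_t$ form the self-adjoint semigroup with Dirichlet form $\frac12\|\nabla f\|^2$, and $C_c^\infty$ is dense in the domain $\mathscr D$ of this form (see Bakry *et al.* 2014, Chapters 3 and 4). Let $\lambda\ge0$ be the largest constant in the Poincaré inequality

$$\lambda\operatorname{Var}_\pi f\le\|\nabla f\|^2,\qquad f\in\mathscr D. \tag{2}$$

By approximation, (2) holds for every bounded $C^1$ function. On functions of mean zero, $S_t$ has norm $e^{-\lambda t/2}$.

For $h>0$ put $c(x)=x-\frac12h\nabla U(x)$. Let $Q(x,\cdot)$ be the law $N(c(x),hI_k)$, with density $q(x,\cdot)$, and set

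$$\alpha(x,y)=1\wedge\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)},\qquad p=q\alpha,\qquad a(x)=\int p(x,y)\,dy,\qquad a_*=\inf_xa(x).$$

MALA is the $\pi$-reversible chain with kernel $P(x,dy)=p(x,y)\,dy+(1-a(x))\delta_x(dy)$. Let $\rho$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$. We call

$$\gamma=1-\rho$$

the *spectral gap*. It takes account of both ends of the spectrum, and we do not make the chain lazy. The chain is geometrically ergodic exactly when $\gamma>0$, and $\rho$ is the best geometric rate in total variation valid for all initial densities in $L^2(\pi)$ (Roberts and Rosenthal 1997, Theorem 2.1). Lemma 2.1 below covers deterministic starting points.

### 1.3. FROM CONDITIONS TO RATES

Theorem 4.1 of Roberts and Tweedie (1996a) proves geometric ergodicity, in a norm with weight $e^{s|x|}$, when

$$\liminf_{|x|\to\infty}(|x|-|c(x)|)>0,\qquad \lim_{|x|\to\infty}Q\big(x,\{y:\alpha(x,y)=1\}\,\triangle\,\{y:|y|\le|x|\}\big)=0. \tag{3}$$

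It gives no value for the rate. Oliviero-Durmus and Moulines (2024) replaced (3), for small $h$, by (1) and convexity conditions outside a ball. With bounded third derivatives they obtained a lower bound proportional to $h$.

For $m$-strongly convex $U$, Liu and Tong (2026) bounded the gap at the top of the spectrum below by a multiple of $mh$ when $h$ is at most of order $m/(L^2k)$. Qin (2026) reached $h$ of order $1/(Lk)$, and went further by randomizing the step size. The warm-start bounds of Chewi *et al.* (2021), Wu *et al.* (2022) and Chen and Gatmiry (2023) allow fixed steps of order $k^{-1/2}$, up to logarithms. They discard a small set of states, and so do not bound $\gamma$. Lee *et al.* (2021) showed that such states can make $\gamma$ far smaller than $h\lambda$.

Our main result, Theorem 3.1, is that under (1) alone

$$\gamma=\{1+O(hL\sqrt k)\}\,\min\{a_*,\tfrac12h\lambda\}, \tag{4}$$

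whenever $hL\sqrt k$ is below an absolute constant. The error is relative, so (4) remains accurate when $\lambda$ or $a_*$ is exponentially small. In particular, $\gamma\sim h\lambda/2$ as soon as $a_*\ge hL/2$ and $hL\sqrt k\to0$. This makes precise a suggestion of Qin and Hobert (2021), that MALA should have the rate of its diffusion when rejections are rare.

For random walk proposals, small-step asymptotics of the gap on a fixed bounded domain were proved by Diaconis *et al.* (2011). A transition between relaxation limited by diffusion and relaxation limited by rejection was described for such proposals by Chepelianskii *et al.* (2023). We know of no earlier estimate like (4) that is uniform in the target and the dimension.

The proof rests on the observation that the mean logarithm of the acceptance ratio is nearly a divergence with respect to $\pi$. States where this mean is large can therefore be given much more, or much less, weight by a change of variables that hardly alters $\lambda$. We combine this with the smoothing argument that Andrieu and Power (2026) introduced to transfer Poincaré inequalities from diffusions to chains.

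### 1.4. EXAMPLES

We use three families of targets. The first is the log-concave densities. The second is the one-dimensional exponential class of Roberts and Tweedie (1996a), in which $\pi(x)\propto\exp(-\kappa|x|^\beta)$ for $|x|\ge x_0>0$. The third has $h=1$ and

$$U(x)=\ell\sum_{i=1}^k\big(\tfrac14x_i^2-\tfrac12\cos x_i\big)+\text{constant},\qquad0<\ell\le1. \tag{5}$$

Cosine perturbations of this kind were used for lower bounds by Chewi *et al.* (2021) and Lee *et al.* (2021).

## 2. The acceptance ratio

### 2.1. GENERAL RESULTS

We begin with three standard facts. The first is the quantitative form of a necessary condition of Roberts and Tweedie (1996b).

**Lemma 2.1.** *For every $h>0$ the following hold.*

(a) $\gamma\le a_*$.

(b) $\sup_A|P^n(x,A)-\pi(A)|\le\rho^n+n\rho^{n-1}\{\sup q/\pi(x)\}^{1/2}$ *for all $x$ and $n\ge1$.*

(c) $\lambda\le L$.

*Proof.* (a) For a ball $B$ we have $\gamma\,\pi(B)(1-\pi(B))\le\langle1_B,(I-P)1_B\rangle\le\int_Ba\,d\pi$. Shrink $B$ to a point and use the continuity of $a$.

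(b) Put $r=1-a(x)$, so that $r\le\rho$ by (a). Conditioning on the first acceptance gives

$$P^n(x,\cdot)-\pi=r^n(\delta_x-\pi)+\sum_{j<n}r^j\{p(x,\cdot)-a(x)\pi\}P^{n-1-j}.$$

The function $p(x,\cdot)/\pi$ has $\pi$-mean $a(x)\le1$ and is bounded by $\sup q/\pi(x)$. Its variance has the same bound, and (b) follows.

(c) Suppose $\lambda>0$. Applying (2) to truncated coordinates shows that $\pi$ has second moments and that $\lambda\operatorname{Var}_\pi x_1\le1$. Integration by parts gives $\operatorname{Cov}_\pi(x_1,\partial_1U)=1$ and $\|\partial_1U\|^2=\int\partial_1^2U\,d\pi\le L$. Hence $1\le L/\lambda$. □

The change of variables $x\mapsto x/\sqrt h$ preserves $\gamma$ and $a_*$, and replaces $(h,L,\lambda)$ by $(1,hL,h\lambda)$. **In all subsequent proofs we therefore take $h=1$.** We write $\ell$ for the resulting Hessian bound, and set

$$\varepsilon=\ell\sqrt k,\qquad g=\nabla U,\qquad s=1+|g|^2/k.$$

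Thus $\lambda\le\ell\le\varepsilon$ and $\ell^2(k+|g|^2)=\varepsilon^2s$.

The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants. In Sections 2.2, 2.3 and 3.1 we assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le\frac12$ is an absolute constant that is decreased finitely many times. The other constants do not depend on $\varepsilon_0$.

Let $\xi\sim N(0,I_k)$. If $\varphi\in C^1$ has a polynomially bounded gradient, then

$$\operatorname{Var}\varphi(\xi)\le E|\nabla\varphi(\xi)|^2,\qquad Ee^{\varphi(\xi)-E\varphi(\xi)}\le Ee^{2|\nabla\varphi(\xi)|^2}. \tag{6}$$

The first is the Gaussian Poincaré inequality, and the second follows from Pisier (1986, Theorem 2.2). We write $E_x$ for expectation with $y=c(x)+\xi$.

Finally, for $\omega=\pm1$ define $\Gamma_\omega f(x)=\int p(x,y)\{f(y)-\omega f(x)\}^2dy$. Expanding the square gives

$$\int\Gamma_\omega f\,d\pi\le2\langle f,(I-\omega P)f\rangle, \tag{7}$$

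with equality when $\omega=1$.

### 2.2. THE LOGARITHM OF THE RATIO

We have $\alpha=1\wedge e^{-H}$, where

$$\begin{aligned}H(x,y)&=U(y)-U(x)+\tfrac12|x-c(y)|^2-\tfrac12|y-c(x)|^2\\&=U(y)-U(x)-\tfrac12(y-x)\cdot\{g(x)+g(y)\}+\tfrac18\{|g(y)|^2-|g(x)|^2\}.\end{aligned} \tag{8}$$

Differentiating,

$$\begin{aligned}2\nabla_xH&=g(y)-g(x)-D^2U(x)\{y-c(x)\},\\2\nabla_yH&=g(y)-g(x)+D^2U(y)\{x-c(y)\}.\end{aligned} \tag{9}$$

Let $\partial$ denote differentiation in $x$ along an arbitrary fixed unit vector, with $y$ held fixed. Then $\partial\log q=\partial c(x)\cdot\xi$, so

$$E_x\,\partial\log q=0,\qquad E_x(\partial\log q)^2\le(1+\ell/2)^2. \tag{10}$$

Every differentiation under an integral below is justified by domination, locally uniformly in $x$, by a polynomial times a Gaussian density.

Put $\mu(x)=E_xH$ and $Z(x,y)=H(x,y)-\mu(x)$. For a vector field $v$, write $\operatorname{div}_\pi v=\operatorname{div}v-g\cdot v$.

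**Lemma 2.2.** *At every point $x$ the following hold.*

(a) $E_xZ^2\le C\varepsilon^2s$ *and* $E_xe^{\pm2Z}\le e^{C\varepsilon^2s}$.

(b) $|\nabla\mu|\le C\varepsilon\sqrt s$ *and* $E_x(\partial Z)^2\le C\varepsilon^2s$.

(c) $\mu=\operatorname{div}_\pi v+O(\varepsilon^2s)$, *where $v$ is a $C^1$ vector field with* $|v|\le C\varepsilon\sqrt s$ *and* $\|Dv\|_{\rm HS}\le C\varepsilon$.

*Proof.* At $y=c(x)+\xi$, both gradients in (9) have length at most $C\ell(|\xi|+|g(x)|)$. Part (a) follows from (6), since $E\exp(t|\xi|^2)\le e^{2tk}$ for $0\le t\le\frac14$. Part (b) follows from (a), (10) and the identity $\partial\mu=E_x\partial H+E_x(Z\,\partial\log q)$.

For (c), interpolate the proposal by $Y_t=x-\frac12tg(x)+W_t$, $0\le t\le1$, and put $G_t(x)=Eg(Y_t)$. Then

$$DG_t(x)=E[D^2U(Y_t)]\,\{I-\tfrac12tD^2U(x)\}.$$

Hence $\|DG_t\|_{\rm HS}\le C\varepsilon$, and

$$\operatorname{div}_\pi G_t=E\Delta U(Y_t)-g\cdot G_t+O(\varepsilon^2).$$

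By Itô's formula,

$$EU(Y_1)-U(x)=\tfrac12\int_0^1\operatorname{div}_\pi G_t\,dt+O(\varepsilon^2).$$

Now write $\xi=W_1$, $g=g(x)$ and $g'=g(Y_1)$. Since $x-c(Y_1)=\frac12(g+g')-\xi$,

$$\tfrac12|x-c(Y_1)|^2-\tfrac12|\xi|^2=-\tfrac12\xi\cdot(g+g')+\tfrac12g\cdot g'+\tfrac18|g'-g|^2.$$

Gaussian integration by parts gives $E\,\xi\cdot g'=E\Delta U(Y_1)$. The expectation of the last display is therefore $-\frac12\operatorname{div}_\pi G_1+O(\varepsilon^2s)$. By (8), the formula for $\mu$ holds with

$$v=\tfrac12\int_0^1(G_t-G_1)\,dt.$$

The bound on $Dv$ follows from that on $DG_t$. Finally, $|G_t-G_1|\le\ell E|Y_t-Y_1|\le C\varepsilon\sqrt s$. □

We measure how unfavourable a state is by the $C^1$ function

$$\Lambda=(s^2+\mu^2/\varepsilon^2)^{1/2}.$$

It satisfies $1\le s\le\Lambda$ and $|\mu|\le\varepsilon\Lambda$. Jensen's inequality gives $a(x)\ge\exp(-E_x|H|)$, and the definition of $H$ shows that $\pi Q$ has density $\pi(x)E_xe^{-H}$. By Lemma 2.2(a),

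$$a\ge e^{-C\varepsilon\Lambda},\qquad \pi Q\le e^{C\varepsilon\Lambda}\pi. \tag{11}$$

### 2.3. DEFORMING THE TARGET

The factors $e^{\pm C\varepsilon\Lambda}$ need not be close to one. The next lemma absorbs them into a change of variables.

**Lemma 2.3.** *There are an absolute constant $t_0>0$ and a $C^1$ vector field $V$, with $|V|\le C\sqrt s$ and $\|DV\|_{\rm HS}\le C$, such that the following holds. For $|t|\le t_0$ the map $T_t(x)=x+tV(x)$ is a diffeomorphism of $\mathbb R^k$. The probability densities $\pi_t=(\pi\circ T_t)\det DT_t$ satisfy, for $0\le t\le t_0$,*

$$\pi_t\ge e^{t(\Lambda/2-C)}\pi,\qquad e^{-Ct\Lambda}\pi\le\pi_{-t}\le e^{-t(\Lambda/2-C)}\pi. \tag{12}$$

*Proof.* We have $|\nabla s|\le2\ell|g|/k\le C\sqrt s$. By Lemma 2.2(b),

$$|\nabla\Lambda|\le|\nabla s|+|\nabla\mu|/\varepsilon\le C\sqrt s. \tag{13}$$

Put $\theta=\mu/(\varepsilon\Lambda)$. Then $|\theta|\le1$ and $|\nabla\theta|\le C\sqrt s/\Lambda\le C/\sqrt s$.

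By Lemma 2.2(c), the field $V_1=\theta v/\varepsilon$ satisfies $|V_1|\le C\sqrt s$ and $\|DV_1\|_{\rm HS}\le C$. Moreover,

$$\operatorname{div}_\pi V_1=\frac{\theta\operatorname{div}_\pi v+\nabla\theta\cdot v}{\varepsilon}=\frac{\mu^2}{\varepsilon^2\Lambda}+O(s)=\Lambda+O(s),$$

where the last step uses $s^2/\Lambda\le s$. The field $V_2=-g/k$ obeys the same two bounds, and

$$\operatorname{div}_\pi V_2=(|g|^2-\Delta U)/k=s+O(1).$$

Taking $V=V_1+AV_2$ with a sufficiently large absolute constant $A$, we obtain

$$\Lambda-C\le\operatorname{div}_\pi V\le C\Lambda.$$

Choose $t_0$ so that $t_0\|DV\|_{\rm HS}\le\frac12$ everywhere. Then $T_t$ is a diffeomorphism by the contraction principle and the inverse function theorem. Taylor expansion gives

$$\log\det DT_t=t\operatorname{div}V+O(t^2\|DV\|_{\rm HS}^2),\qquad U\circ T_t-U=t\,g\cdot V+O(\ell t^2|V|^2).$$

Hence $\log(\pi_t/\pi)=t\operatorname{div}_\pi V+O(t^2\Lambda)$, and (12) follows on decreasing $t_0$. □

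As a first consequence, a function that has been averaged by $Q$ has little of its $L^2$ mass where $\Lambda$ is large. The proof compares kernels started at nearby points, as in the Harnack inequalities of Wang (1997).

**Lemma 2.4.** *There is an absolute constant $c_0>0$ such that*

$$\int e^{c_0\Lambda}(Q|f|)^2\,d\pi\le C\|f\|^2,\qquad f\in L^2(\pi).$$

*In particular, $\int e^{c_0\Lambda}d\pi\le C$.*

*Proof.* Let $0<t\le t_0$ and $x'=T_t(x)$. Then $|c(x)-c(x')|^2\le Ct^2\Lambda(x)$. By (13), $\sqrt\Lambda$ is $C$-Lipschitz, so $\Lambda(x')\le C\Lambda(x)$.

By the Cauchy–Schwarz inequality,

$$(Q|f|(x))^2\le P(f^2)(x')\int\frac{q(x,y)^2}{p(x',y)}\,dy.$$

A second application bounds the last integral by

$$\Big[E_{x'}\Big\{\frac{q(x,y)}{q(x',y)}\Big\}^4\Big]^{1/2}\big[E_{x'}e^{2|H(x',y)|}\big]^{1/2}\le2e^{3|c(x)-c(x')|^2+C\varepsilon\Lambda(x')}\le2e^{C(t^2+\varepsilon)\Lambda(x)}.$$

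Fix $t$ so that $Ct^2\le t/8$ in the final expression, and then decrease $\varepsilon_0$ so that $C\varepsilon_0\le t/8$. With $c_0=t/4$, (12) gives

$$e^{c_0\Lambda}(Q|f|)^2\,\pi\le C\,\{P(f^2)\circ T_t\}\,\pi_t.$$

The right-hand side integrates to $C\int P(f^2)\,d\pi=C\|f\|^2$. □

## 3. The rate of convergence of MALA

### 3.1. THE SPECTRAL GAP

**Theorem 3.1.** *There are absolute constants $\varepsilon_0>0$ and $C<\infty$ with the following property. For every $k$, every target satisfying* (1), *and every $h>0$ with $\varepsilon=hL\sqrt k\le\varepsilon_0$,*

$$(1-C\varepsilon)\min\{a_*,\tfrac12h\lambda\}\le\gamma\le(1+C\varepsilon)\min\{a_*,\tfrac12h\lambda\}.$$

*Proof of the lower bound.* We may assume that

$$\gamma<(1-\varepsilon)a_*\quad\text{and}\quad\gamma<\lambda/2, \tag{14}$$

since otherwise there is nothing to prove. In particular $a_*>0$, $\lambda>0$ and $\gamma\le\frac14$.

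*Step 1: smoothing.* Following the method of Andrieu and Power (2026), we average against a kernel that is differentiable in $x$. Put

$$\psi=(Z^2+\varepsilon^2)^{1/2},\qquad N(x)=E_xe^{-\psi},\qquad K(x,y)=q(x,y)e^{-\psi(x,y)}/N(x).$$

Jensen's inequality and Lemma 2.2(a) give $N\ge e^{-C\varepsilon\sqrt s}$. Since $|H|\le|\mu|+\psi$, it follows that $K\le e^{C\varepsilon\Lambda(x)}p$.

Let $f$ be bounded and measurable. Then $F(x)=\int K(x,y)f(y)\,dy$ is bounded and $C^1$, and

$$\partial F(x)=\int K(x,y)\{f(y)-F(x)\}\,\partial(\log q-\psi)\,dy.$$

We have $K\le q/N$ and $|\partial\psi|\le|\partial Z|$. So (10) and Lemma 2.2(b) give

$$|\partial F(x)|^2\le N^{-1}(1+\ell/2+C\varepsilon\sqrt s)^2\operatorname{Var}_{K(x,\cdot)}f\le e^{C\varepsilon\Lambda}\operatorname{Var}_{K(x,\cdot)}f.$$

The direction was arbitrary, so the same bound holds for $|\nabla F|^2$. For $\omega=\pm1$,

$$\{F(x)-\omega f(x)\}^2+\operatorname{Var}_{K(x,\cdot)}f=\int K(x,y)\{f(y)-\omega f(x)\}^2dy.$$

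Consequently there is an absolute constant $C_1$ such that

$$(F-\omega f)^2+|\nabla F|^2\le e^{C_1\varepsilon\Lambda}\,\Gamma_\omega f. \tag{15}$$

*Step 2: an inequality for a deformed variance.* Let $t=2C_1\varepsilon$ and $\nu=\pi_{-t}$. By (12), there is an absolute constant $C_2$ such that

$$w\pi\le\nu\le e^{C\varepsilon}e^{-C_1\varepsilon\Lambda}\pi,\qquad\text{where }w=e^{-C_2\varepsilon\Lambda}. \tag{16}$$

The measure $\nu$ is the image of $\pi$ under $T_{-t}^{-1}$, which is $(1+C\varepsilon)$-Lipschitz. Hence (2) gives

$$\operatorname{Var}_\nu F\le(1+C\varepsilon)\lambda^{-1}\int|\nabla F|^2d\nu.$$

Write $\omega f=F-(F-\omega f)$. The triangle inequality for standard deviations, followed by Cauchy–Schwarz, yields

$$\operatorname{Var}_\nu f\le\Big(1+\frac{1+C\varepsilon}{\lambda}\Big)\int\{(F-\omega f)^2+|\nabla F|^2\}\,d\nu.$$

Using $\lambda\le\varepsilon$, (15), (16) and (7), we conclude that

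$$\operatorname{Var}_\nu f\le(1+C\varepsilon)\frac2\lambda\langle f,(I-\omega P)f\rangle. \tag{17}$$

Since $\nu\le C\pi$, this extends to all $f\in L^2(\pi)$.

*Step 3: the slowest functions retain their variance.* As $P$ is self-adjoint, one of $\pm\rho$ lies in its spectrum on the mean-zero functions. So there are a sign $\omega$ and mean-zero functions $f_n$ with $\|f_n\|=1$ such that $r_n=Pf_n-\omega\rho f_n\to0$ in $L^2(\pi)$. Rearranging,

$$\{\omega\rho-1+a(x)\}f_n(x)=\int p(x,y)f_n(y)\,dy-r_n(x).$$

For either sign, the coefficient on the left has modulus at least $a(x)-\gamma$. By (14), this is at least $\varepsilon a(x)$.

If $a(x)\ge\frac12$, then $a(x)-\gamma\ge\frac14$. If $a(x)<\frac12$, then (11) forces $1/\varepsilon\le C\Lambda(x)$. In both cases $(a-\gamma)^{-1}\le C\Lambda e^{C\varepsilon\Lambda}$, and therefore

$$|f_n|\le C\Lambda e^{C\varepsilon\Lambda}\,Q|f_n|+\frac{|r_n|}{\varepsilon a_*}.$$

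Now $0\le1-w\le\min\{1,C_2\varepsilon\Lambda\}$. For $\varepsilon_0$ small enough we also have $\Lambda^3e^{C\varepsilon\Lambda}\le Ce^{c_0\Lambda}$. Lemma 2.4 thus gives, as $n\to\infty$,

$$\int(1-w)f_n^2\,d\pi\le C\varepsilon+o(1),\qquad\int(1-w)\,d\pi\le C\varepsilon.$$

With $m_n=\int f_n\,d\nu$, it follows from (16) that

$$\begin{aligned}\operatorname{Var}_\nu f_n&\ge\int(f_n-m_n)^2w\,d\pi\\&\ge1+m_n^2-2\int(1-w)(f_n^2+m_n^2)\,d\pi\ \ge\ 1-C\varepsilon-o(1).\end{aligned}$$

On the other hand, $\langle f_n,(I-\omega P)f_n\rangle\to\gamma$. Substituting in (17) gives $\gamma\ge(1-C\varepsilon)\lambda/2$. □

*Proof of the upper bound.* By Lemma 2.1(a), it suffices to prove $\gamma\le(1+C\varepsilon)\lambda/2$. Take any $\lambda'\in(\lambda,2\varepsilon]$. Choose a smooth $f_0$, constant outside a compact set, with mean zero, $\|f_0\|=1$ and $\|\nabla f_0\|^2\le\lambda'$.

*Step 1: a test function.* By (11) and (12), there is an absolute constant $C_3$ such that, for $t=C_3\varepsilon$, both $\pi$ and $\pi Q$ are at most $e^{C\varepsilon}\pi_t$. Put $f=f_0\circ T_t$. Changing variables gives

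$$\int f^2\,d(\pi+\pi Q)\le C,\qquad\int|\nabla f|^2\,d(\pi Q)\le(1+C\varepsilon)\lambda'. \tag{18}$$

Our test function is $F=\frac12(f+Qf)$. If $\eta(x,y)=f(y)-Qf(x)$, then

$$F(y)-F(x)=\tfrac12\{\eta(x,y)-\eta(y,x)\}.$$

The density $\pi(x)p(x,y)$ is symmetric and is at most $\pi(x)q(x,y)$. Hence, by (6) and (18),

$$\langle F,(I-P)F\rangle\le\tfrac12\iint\pi(x)q(x,y)\eta(x,y)^2\,dx\,dy\le\tfrac12\int|\nabla f|^2d(\pi Q)\le(1+C\varepsilon)\frac{\lambda'}2. \tag{19}$$

*Step 2: its variance.* Write $S=S_1$ and $u=\frac12(f_0+Sf_0)$. Then

$$(\operatorname{Var}_\pi F)^{1/2}\ge\langle f_0,F\rangle=\langle u,f_0\rangle+\langle u,f-f_0\rangle+\tfrac12\langle f_0,(Q-S)f\rangle. \tag{20}$$

The spectral theorem gives $\langle u,f_0\rangle\ge1-\lambda'/4$, together with $\|u\|\le1$ and $\|\nabla u\|^2\le\lambda'$.

To control the other two terms, note that for $\varphi\in C_c^\infty$ integration by parts gives

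$$\int|g|^2\varphi^2d\pi=\int(\varphi^2\Delta U+2\varphi\,g\cdot\nabla\varphi)\,d\pi\le\ell k\|\varphi\|^2+\tfrac12\int|g|^2\varphi^2d\pi+2\|\nabla\varphi\|^2.$$

Thus $\int s\varphi^2d\pi\le C(\|\varphi\|^2+\|\nabla\varphi\|^2)$. This extends to $\mathscr D$ by Fatou's lemma, so

$$\int s\,(f_0^2+u^2)\,d\pi\le C. \tag{21}$$

For the second term of (20), write $f-f_0=\int_0^tV\cdot\{(\nabla f_0)\circ T_r\}\,dr$. Since $|V|^2\le Cs$, and $\pi\le C\pi_r$ for $0\le r\le t$,

$$\int s^{-1}(f-f_0)^2\,d\pi\le Ct^2\lambda'\le C\varepsilon^2.$$

With (21), this gives $|\langle u,f-f_0\rangle|\le C\varepsilon$.

For the third term we use the usual Girsanov comparison of an Euler step with the diffusion (see, for example, Dalalyan 2017). With $Y_r$ as in Lemma 2.2, the relative entropy of $Q(x,\cdot)$ with respect to $S(x,\cdot)$ is at most

$$\tfrac18\int_0^1E|g(Y_r)-g(x)|^2\,dr\le C\varepsilon^2s(x).$$

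For two densities $q_1,q_2$, the relative entropy dominates $\int(\sqrt{q_1}-\sqrt{q_2})^2$. Factorizing $q_1-q_2$ and using Cauchy–Schwarz, we obtain

$$|(Q-S)f|\le C\varepsilon\sqrt s\,\big[\{Q(f^2)\}^{1/2}+\{S(f^2)\}^{1/2}\big].$$

By (18), (21) and $\pi S=\pi$, it follows that $|\langle f_0,(Q-S)f\rangle|\le C\varepsilon$.

Hence (20) gives $\operatorname{Var}_\pi F\ge1-C\varepsilon$. Since $\gamma\operatorname{Var}_\pi F\le\langle F,(I-P)F\rangle$, the result follows from (19) on letting $\lambda'\downarrow\lambda$. □

### 3.2. EXAMPLES

#### 3.2.1. Log-concave densities

Suppose that $U$ is convex and $hL<4$. We claim that

$$a_*\ge(1-hL/4)^{k/2}. \tag{22}$$

Take $h=1$, $y=c(x)+\xi$ and $\delta=g(y)-g(x)$. A convex function with $\ell$-Lipschitz gradient satisfies $U(y)-U(x)\le g(y)\cdot(y-x)-|\delta|^2/(2\ell)$ (Nesterov 2004, Theorem 2.1.5). By (8),

$$H\le\tfrac12\delta\cdot\xi-\frac{4-\ell}{8\ell}|\delta|^2\le\frac{\ell|\xi|^2}{2(4-\ell)}. \tag{23}$$

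Integrating the resulting lower bound on $\alpha$ proves (22). A uniform acceptance bound for strongly convex $U$ and smaller steps appears in Liu and Tong (2026).

Within the range of Theorem 3.1, we therefore have $\gamma=\{1+O(hL\sqrt k)\}h\lambda/2$ whenever $(1-hL/4)^{k/2}\ge h\lambda/2$.

#### 3.2.2. The one-dimensional exponential class

Here (1) holds when $\beta\le2$. Roberts and Tweedie (1996a) showed that the diffusion is exponentially ergodic exactly when $\beta\ge1$, and that for $1\le\beta\le2$ MALA is geometrically ergodic when $h$ is small. We can now give its rate.

Let $1\le\beta\le2$ and let $h$ be small. If $x\ge2x_0$, then $c(x)\ge x_0$, so proposals with $\xi\ge0$ remain in $[x_0,\infty)$. On this half-line $U$ agrees with a convex function on $\mathbb R$ having $L$-Lipschitz derivative. Thus (23) gives $a(x)\ge\frac12(1-hL/4)^{1/2}$. The negative tail is the same, and $a\to1$ uniformly on $[-2x_0,2x_0]$ as $h\to0$. Hence $a_*\ge\frac14$ for small $h$, and

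$$\rho=1-\tfrac12h\lambda+O(h^2L\lambda).$$

#### 3.2.3. A chain limited by rejection

For the target (5), the Hessian has eigenvalues in $[0,\ell]$, so $a_*>0$ by (22). Each factor of $\pi$ is a $N(0,2/\ell)$ density multiplied by a function whose logarithm has oscillation $\ell$. The perturbation and product properties of Poincaré inequalities (Bakry *et al.* 2014, Chapter 4) give $\lambda\ge e^{-\ell}\ell/2$.

By (8), $H=\sum_iH_i$, where

$$H_i=\frac\ell2\big\{\cos x_i-\cos y_i-\tfrac12(y_i-x_i)(\sin x_i+\sin y_i)\big\}+\tfrac18\{g_i(y)^2-g_i(x)^2\}. \tag{24}$$

At the origin $g=0$, so $\mu(0)\ge\frac12k\ell(1-\frac32e^{-1/2})\ge k\ell/25$. If $\ell\sqrt k\le\varepsilon_0$, Lemma 2.2(a) gives $a_*\le E_0e^{-H}\le Ce^{-k\ell/25}$.

Let $k\to\infty$ with $k^{-1}\log k\ll\ell\ll k^{-1/2}$. Then $a_*/\lambda\to0$, and Theorem 3.1 shows that $\gamma/a_*\to1$. In this regime the elementary bound of Lemma 2.1(a) is asymptotically exact.

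## 4. Larger step sizes

### 4.1. OPTIMALITY OF THE RANGE AND THE ERROR

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *There is an absolute constant $c_1>0$ such that, for every $\varepsilon>0$, some log-concave target and step size with $hL\sqrt k=\varepsilon$ satisfy $\min\{a_*,\frac12h\lambda\}>0$ and*

$$\gamma\le2\Phi(-c_1\varepsilon)\min\{a_*,\tfrac12h\lambda\}.$$

For small $\varepsilon$, this shows that the relative error in Theorem 3.1 cannot be $o(\varepsilon)$. For large $\varepsilon$, it shows that the lower bound fails even up to a constant factor unless $hL\sqrt k$ stays bounded.

*Proof.* Put $h=1$ and $\ell=\varepsilon/\sqrt k$, with $k$ large. Let the first $k-1$ coordinates be as in (5), and let the last be an independent $N(0,\sigma^2)$ variable with $\sigma^{-2}\le\ell$. Let $(X,Y)$ have density $\pi(x)q(x,y)$. The contributions $H_1,\dots,H_{k-1}$ in (24) are then independent and identically distributed. Write $H'$ for their sum.

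As $k\to\infty$, $X_1$ becomes uniform modulo the period of the cosine, and $g_1(X)\to0$ in every $L^p$, $p<\infty$. Also $|g_1(Y)-g_1(X)|\le\ell|Y_1-X_1|$. By (24), $H_1/\ell$ is bounded in every such $L^p$ and converges in distribution to

$$\zeta=\tfrac12\big[\cos\Theta-\cos(\Theta+\xi_1)-\tfrac12\xi_1\{\sin\Theta+\sin(\Theta+\xi_1)\}\big],$$

where $\Theta$ is a uniform angle independent of $\xi_1\sim N(0,1)$. This variable has mean zero and variance $\varsigma^2>0$. By Lyapunov's central limit theorem, $H'-EH'$ converges in distribution to $N(0,\varsigma^2\varepsilon^2)$.

Interchanging $x$ and $y$ gives $E\varphi(-H_1)=E\{\varphi(H_1)e^{-H_1}\}$ for integrable $\varphi(-H_1)$, and likewise for $H'$. In particular,

$$EH_1=\tfrac12E\{H_1(1-e^{-H_1})\},\qquad \bar a:=E(1\wedge e^{-H'})\le2\Pr(H'\le0).$$

The integrand $H_1(1-e^{-H_1})$ is non-negative, so Fatou's lemma gives $\liminf EH'\ge\varsigma^2\varepsilon^2/2$. Hence $\limsup\bar a\le2\Phi(-\varsigma\varepsilon/2)$. Put $c_1=\varsigma/4$, and fix $k$ so large that $\bar a<2\Phi(-c_1\varepsilon)$.

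Now let $\sigma\to\infty$. Eventually $\lambda=\sigma^{-2}$ by the product property, while (22) bounds $a_*$ below independently of $\sigma$. So the minimum in the statement is eventually $\lambda/2$. The test function $x_k$ gives

$$2\gamma/\lambda\le E\{\alpha(X,Y)(Y_k-X_k)^2\}.$$

Here $Y_k-X_k\to\xi_k$ in $L^2$, and $\xi_k$ is independent of $H'$. Also $H-H'=(Y_k^2-X_k^2)/(8\sigma^4)\to0$ in probability. The right-hand side therefore tends to $\bar a$, and any sufficiently large $\sigma$ will do. □

### 4.2. A BOUND FOR EVERY STEP SIZE

In the last example, rejections are frequent at typical states and slow down the diffusive motion. This suggests replacing the minimum in (4) by a product when $h$ is large.

**Theorem 4.2.** *There is an absolute constant $c_2>0$ such that, under* (1), *for every $k$ and every $h>0$ with $a_*>0$,*

$$\gamma\ge\frac{c_2\,a_*\,h\lambda}{(1+hL)^2\log(4/a_*)}.$$

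*Proof.* We may assume $\lambda>0$. We use smoothing again, this time with the accepted part of the kernel thinned to a prescribed mass. Formulae (7)–(10) hold for all $\ell$.

Put $b_\tau=(1+e^{H-\tau})^{-1}$, so that $\alpha/2\le b_0\le\alpha$. The function $E_xb_\tau$ is $C^1$ in $(x,\tau)$, has positive derivative in $\tau$, and tends to zero as $\tau\to-\infty$. For $u\in[a_*/4,a_*/2]$, the equation $E_xb_\tau=u$ therefore has a unique solution $\tau(x,u)\le0$, which is $C^1$. Write

$$b=b_{\tau(x,u)},\qquad m_u=qb,\qquad\bar m=m_{a_*/2}.$$

Then $m_u\le\bar m\le p$. Moreover $\partial_um_u=m_u(1-b)\,\partial_u\tau$ is positive and has $y$-integral one.

Let $R_u=\partial\log q-(1-b)(\partial H-E_x\partial H)$. The difference $\partial m_u-m_uR_u$ equals $m_u(1-b)$ times a factor independent of $y$. Since $\int\partial m_u\,dy=0$, it follows that

$$\partial m_u=m_uR_u-\Big(\int m_uR_u\,dy\Big)\partial_um_u. \tag{25}$$

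We have $|R_u|\le R:=|\partial\log q|+|\partial H-E_x\partial H|$. By (9) and (10), each expression inside an absolute value is a centred $(1+\ell)$-Lipschitz function of $\xi$. By (6), $E_x\exp[R^2/\{C(1+\ell)^2\}]\le2$. Jensen's inequality for the probability density $2\bar m/a_*\le2q/a_*$ now gives

$$\frac2{a_*}\int\bar mR^2\,dy\le B:=C(1+\ell)^2\log(4/a_*), \tag{26}$$

where we may take $C\ge1$.

Define the Markov transition density

$$K=\frac{32}{3a_*^2}\int_{a_*/4}^{a_*/2}m_u\,du.$$

By (26), the integral in (25) has modulus at most $\frac12a_*\sqrt B$. Integrating (25) in $u$, and using $\int\partial_um_u\,du\le\bar m$, we obtain

$$K\le C\bar m/a_*,\qquad|\partial K|\le C\bar m\,(R+\sqrt B)/a_*.$$

Let $f$ be bounded and $F=Kf$. Since $\partial F(x)=\int\partial K(x,y)\{f(y)-\omega f(x)\}\,dy$, Cauchy–Schwarz and (26) give

$$(F-\omega f)^2\le\frac C{a_*}\Gamma_\omega f,\qquad|\nabla F|^2\le\frac{CB}{a_*}\Gamma_\omega f.$$

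By (2), (7) and $\lambda\le\ell\le B$,

$$\operatorname{Var}_\pi f\le2\|F-\omega f\|^2+2\operatorname{Var}_\pi F\le\frac{CB}{a_*\lambda}\langle f,(I-\omega P)f\rangle.$$

This extends to $L^2(\pi)$ and holds for both signs $\omega$, which proves the theorem. □

The hypotheses (3) of Roberts and Tweedie make this bound positive. The first gives $\liminf\nabla U(x)\cdot x/|x|>0$, which implies $\lambda>0$ (Bakry *et al.* 2008). The two together give $\liminf a(x)\ge\frac12$, and so $a_*>0$, because $a$ is positive and continuous. For targets satisfying (1), Theorem 4.2 thus recovers their geometric ergodicity at every step size, now with a rate.

## 5. Concluding remarks

For steps up to the order $1/(L\sqrt k)$, finding the rate of MALA reduces to finding the rate of the diffusion and minimizing a one-step integral. States with low acceptance probability cost nothing to first order until that probability falls below $h\lambda/2$. From then on they determine the rate.

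Our results require (1), which Theorem 4.1 of Roberts and Tweedie (1996a) does not, although it holds in the examples where they obtain geometric convergence of MALA. We have treated convergence in $L^2(\pi)$ and total variation rather than in their weighted norm. We have not evaluated the absolute constants, and we do not know whether the logarithm in Theorem 4.2 is needed.
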